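# The minimax rate for a large factor model when microstructure noise is i.i.d. only asset by asset

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Xiu (2016) estimate a large factor model from noisy and asynchronous prices by pre-averaging without bias correction. We determine how much better one can do when each asset's noise is i.i.d. and sub-Gaussian, but its dependence across assets is unrestricted at all leads and lags. This is weaker than their assumption of i.i.d. noise vectors, and it suffices for their estimator. Suppose that there are $n$ regular refresh times and $d\ge n$ assets, that the factors are pervasive, and that the idiosyncratic covariance is well conditioned with at most $m_d$ links per asset. The minimax operator-norm rate for that covariance, its inverse, and the precision matrix is then $m_d^{9/10}(\log^2 d/n)^{1/5}$, provided this tends to zero. Thus the power $n^{-1/5}$ cannot be improved, but the linear dependence on $m_d$ can. We also find the rate under $\ell_q$ sparsity. Our estimator takes exponential time. Under the planted clique hypothesis, and for $d=n$ and $m_d=n^a$ with $0<a<1/15$, no polynomial-time estimator improves on the Lu–Xiu estimator by more than logarithmic factors.

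**Keywords:** High-frequency factor model, pre-averaging, cross-correlated noise, minimax lower bound, Grothendieck's inequality, planted clique.

## 1 Introduction

Arbitrage pricing (Ross, 1976) suggests splitting the covariance of returns into a low-rank systematic part and a weakly dependent idiosyncratic part. Intraday prices make it possible to estimate both over a short period, once microstructure noise and asynchronous trading have been dealt with.

Lu and Xiu (2016), in a paper published in extended form as Dai, Lu, and Xiu (2019), do this with a long pre-averaging window, principal components, and thresholding. They do not estimate the bias caused by noise. A window of length $n^{1/2+\delta}$ leaves a stochastic error $n^{-1/4+\delta/2}$ and a bias $n^{-2\delta}$, which balance at $n^{-1/5}$.

Bias-corrected estimators reach $n^{-1/4}$, but they use a model of the *joint* law of the noise. Such a model is hard to specify for asynchronous trades, since it must say which trades of different assets can have correlated errors. The uncorrected estimator needs no such model. This leads to our question: how far can its rate be improved without giving up that robustness?

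We assume that each asset's noise is i.i.d. and leave the joint law unrestricted. Let $\Gamma$ be the idiosyncratic covariance, with $\ell_q$ row sparsity $m_d$, and let $\Sigma$ be the total covariance. Under the assumptions of Section 2, which include bounded idiosyncratic eigenvalues, and for $d\ge n$, the minimax operator-norm rate for $\Gamma$, $\Gamma^{-1}$ and $\Sigma^{-1}$ is

$$
m_d^{\frac{9}{10-q}}\left(\frac{\log^2 d}{n}\right)^{\frac{2(1-q)}{10-q}}. \tag{1}
$$

The upper bound treats the factors as latent. The lower bound holds even if the loadings and the factor path are known. It uses Gaussian noise whose cross-correlations are all $o(n^{-1/2})$, smaller than the sampling error of a sample correlation.

The thresholding bound is $m_d(\log^2d/n)^{(1-q)/5}$. For $q=0$, ignoring logarithms, (1) extends the range of consistency from $m_d\ll n^{1/5}$ to $m_d\ll n^{2/9}$. For $q>0$ it improves the power of $n$ even when $m_d$ is bounded. In a stated range of sparsity, we also show that a polynomial improvement on thresholding cannot be computed efficiently unless planted cliques can be detected efficiently.

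The closest statistical result is that of Tao, Wang, and Zhou (2013). For synchronous data without factors, and stationary noise vectors with a fixed range of dependence, they prove the minimax rate $m_d(n^{-1/4}\sqrt{\log d})^{1-q}$. Fan and Kim (2018) and Shin, Kim, and Fan (2023) treat factors and heavy tails, building on Fan, Liao, and Mincheva (2013). Bollerslev, Meddahi, and Nyawa (2019) give the noise a factor structure of its own. The minimax rates of Tao, Wang, and Zhou (2013) and Cai and Zhou (2012) equal $m_d$ times the entrywise rate to the power $1-q$. That relation fails in our model. The rate $n^{-1/5}$ is familiar as an upper bound for positive semi-definite estimators (Christensen, Kinnebrock, and Podolskij, 2010; Barndorff-Nielsen, Hansen, Lunde, and Shephard, 2011). To our knowledge, both the upper and the lower bound in (1) are new.

Our proofs also draw on other work. The lower bound uses the sine transform as in Tao, Wang, and Zhou (2013), and the Le Cam–Assouad scheme of Cai and Zhou (2012). The estimator is a nonlinear relative of multi-scale bias correction (Zhang, 2006). It uses Grothendieck's inequality as Srebro and Shraibman (2005) do, Maurey's sampling argument, and an orientation argument in the spirit of Hayes (2006). Planted clique reductions for sparse covariance problems originate with Berthet and Rigollet (2013); see also Ma and Wu (2015) and Cai and Wu (2020). We follow the route of Brennan and Bresler (2019) from a graph to a Gram matrix to a sample. Our spike is negative, a case studied by Brennan and Bresler (2020).

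Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 discusses their scope. All proofs are in the appendices.

## 2 Model set-up and assumptions

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm MAX}$ for the operator, Frobenius and entrywise maximum norms, and $\langle A,B\rangle={\rm Tr}(A^\intercal B)$. Fix the number of factors $r\geq1$, an exponent $q\in[0,1)$, and a constant $K\ge3r$. Positive constants $c,C,C_0$ depend only on $(r,q,K)$.

On $[0,1]$, the $d$ log-prices satisfy

$$Y_t=\beta X_t+Z_t .$$

Here $X$ and $Z$ are continuous Itô semimartingales for a filtration $(\mathcal F_t)$, started at zero, with $[X,Z]=0$ and spot covariances $e_t$ and $g_t$. Put

$${\rm E}=\int_0^1e_t\,dt,\qquad \Gamma=\int_0^1g_t\,dt,\qquad \Sigma=\beta{\rm E}\beta^\intercal+\Gamma .$$

Drifts and volatilities may be random, with arbitrary leverage.

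**Assumption 1.** *The norms $\|e_t\|$ and $\|g_t\|$, the entries of the drifts, and the entries of the constant matrix $\beta$ are bounded by $K$. The smallest eigenvalues of ${\rm E}$, $\Gamma$ and $d^{-1}\beta^\intercal\beta$ are at least $1/K$.*

**Assumption 2.** *Almost surely, $\max_i\sum_{l\ne i}|\Gamma_{il}|^q\le m_d$, where $m_d\ge1$ and $0^0=0$.*

**Assumption 3.** *There are deterministic refresh times $0=\tau_0<\dots<\tau_n=1$ with gaps at most $K/n$. We observe $Y^\star_{i,j}=Y_{i,t^i_j}+\varepsilon_{i,j}$ at deterministic times $t^i_0=0$ and $t^i_j\in(\tau_{j-1},\tau_j]$.*

**Assumption 4.** *The array $(\varepsilon_{i,j})$ is independent of $\mathcal F_1$. For each fixed $i$, the variables $\varepsilon_{i,0},\dots,\varepsilon_{i,n}$ are i.i.d., with $\mathbb E\,e^{u\varepsilon_{i,j}}\le e^{Ku^2}$ for all real $u$.*

Let $\mathcal P_n$ be the set of models satisfying Assumptions 1–4. Let $\mathcal G$ be the compact set of symmetric matrices that satisfy the bound in Assumption 2 and have eigenvalues in $[1/K,K]$. Define

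$$
\rho=\Big(\frac{\log^2d}{n}\Big)^{1/5},\qquad s=\big\lfloor (m_d\rho^{-q})^{10/(10-q)}\big\rfloor,\qquad \omega=\rho s^{-1/10},\qquad R_n=s\omega .
$$

The least favorable matrices will have $s$ links per asset, each of order $\omega$.

**Assumption 5.** *As $n\to\infty$, we have $d\ge\sqrt n$ and $m_d^9\rho^{10(1-q)}\to0$.*

Under this assumption $R_n$ has the order (1) and tends to zero. For large $n$,

$$
s\omega^q\le m_d\le2s\omega^q,\qquad n\omega^5\sqrt s=\log^2d,\qquad s\le n^{2/9},\qquad d^{-1/2}\le\omega\le 1/s. \tag{2}
$$

## 3 Estimation

For a window $k$, take weights $w_a\propto\max\{\min(a,k-a),0\}$, $a\in\mathbb Z$, with $\sum_a w_a^2=1$. For vector sequences $V$ and $V'$, set

$$
\bar V_h=\sum_{a=1}^{k-1}w_a(V_{h+a}-V_{h+a-1}),\qquad [V,V']_k=\sum_{h=0}^{n-k}\bar V_h\bar V_h'^{\,\intercal},\qquad \widetilde\Sigma_k=[Y^\star,Y^\star]_k .
$$

The entrywise stochastic error and bias of $\widetilde\Sigma_k$ will be bounded by multiples of

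$$v_k=\sqrt{k\log d/n}\qquad\text{and}\qquad b_k=n/k^2 .$$

### 3.1 One window

Let $k_*=\lceil\sqrt{n/\rho}\,\rceil$. Let $\widehat P$ project onto the top $r$ eigenvectors of $\widetilde\Sigma_{k_*}$, and put $\widehat Q=I-\widehat P$ and $\widehat\Lambda=\widehat P\widetilde\Sigma_{k_*}\widehat P$.

Obtain $\widehat\Gamma_{\rm PCA}$ by hard-thresholding $\widehat Q\widetilde\Sigma_{k_*}\widehat Q$ at $C_0\rho$, for a sufficiently large $C_0$. Set $\widehat\Sigma_{\rm PCA}=\widehat\Lambda+\widehat\Gamma_{\rm PCA}$. Apart from tuning, normalization and end-point conventions, this is the estimator of Lu and Xiu (2016).

### 3.2 Several windows

A shorter window lowers the stochastic error and raises the bias. Under Assumption 4, the bias at one window is not a known multiple of the bias at another. Each bias is, however, a positive semi-definite matrix with a small diagonal, and we can exploit this.

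Let $\mathcal C$ be the convex hull of $\{xy^\intercal:x,y\in\{-1,1\}^d\}$. Grothendieck's inequality, whose real constant is less than 2 (Krivine, 1979), gives

$$
B\succeq0,\quad \max_iB_{ii}\le b\quad\Longrightarrow\quad B\in2b\,\mathcal C. \tag{3}
$$

For a nonempty $S\subset\{1,\dots,d\}$, let $\mathcal T(S)$ consist of the matrices $T$ that are supported on $S\times S$, have at most $s$ nonzero entries in each row and column, and satisfy $\|T\|_{\rm F}\le(s|S|)^{-1/2}$. Define the norm

$$\|M\|_{(s)}=\max_S\max_{T\in\mathcal T(S)}\langle T,M\rangle .$$

Given an integer $L$, for each $S$ and each pair $A_1,A_2\in\{-1,1\}^{S\times L}$, fix one maximizer of $\langle T_{SS},A_1A_2^\intercal\rangle$ over $\mathcal T(S)$. Let $\|M\|_{(s,L)}$ be the maximum of $|\langle T,M\rangle|$ over these chosen matrices. By Cauchy–Schwarz,

$$\|M\|_{(s,L)}\le\|M\|_{(s)}\le\|M\|_{\rm MAX}. \tag{4}$$

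Now set

$$
J=\lceil\tfrac18\log_2s\rceil,\qquad k_j=4^j\lceil n\omega^2/\log d\rceil,\qquad L_j=\lceil16^{-j}s\log d\rceil,\qquad \widetilde\Gamma_j=\widehat Q\widetilde\Sigma_{k_j}\widehat Q .
$$

The signal cancels in $\widetilde\Gamma_j-\widetilde\Gamma_{j+1}$, leaving a noisy observation of a difference of biases. We estimate these differences and subtract their sum:

$$
\widehat D_j\in\arg\min_{D\in C_0b_{k_j}\mathcal C}\big\|\widetilde\Gamma_j-\widetilde\Gamma_{j+1}-D\big\|_{(s,L_j)},\qquad 0\le j<J,
$$

$$
\widehat\Gamma\in\arg\min_{\Gamma'\in\mathcal G}\Big\|\widetilde\Gamma_0-\sum_{j<J}\widehat D_j-\Gamma'\Big\|_{(s)},\qquad \widehat\Sigma=\widehat\Lambda+\widehat\Gamma .
$$

The feasible sets are compact, and we choose the minimizers measurably.

## 4 Asymptotic properties

### 4.1 Upper bounds

The first result confirms that the Lu–Xiu estimator needs no model of the joint noise.

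**Theorem 1.** *Under Assumption 5, with probability $1-O(1/d)$ uniformly over $\mathcal P_n$,*

$$\|\widehat\Sigma_{\rm PCA}-\Sigma\|_{\rm MAX}\le C\rho,\qquad \|\widehat\Gamma_{\rm PCA}-\Gamma\|\le Cm_d\rho^{1-q}.$$

*If $m_d\rho^{1-q}\to0$, the second bound also holds for $\|\widehat\Gamma_{\rm PCA}^{-1}-\Gamma^{-1}\|$ and $\|\widehat\Sigma_{\rm PCA}^{-1}-\Sigma^{-1}\|$.*

**Theorem 2.** *Under Assumption 5, with probability $1-O(1/d)$ uniformly over $\mathcal P_n$,*

$$\|\widehat\Gamma-\Gamma\|+\|\widehat\Gamma^{-1}-\Gamma^{-1}\|+\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le CR_n .$$

By (2), this improves the operator-norm bounds of Theorem 1 by a factor of order $s^{(1-q)/10}$.

### 4.2 Lower bounds

**Theorem 3.** *Suppose that Assumption 5 holds and that $d\ge s^4$, which is automatic if $d\ge n$. For each $\Theta\in\{\Gamma,\Gamma^{-1},\Sigma^{-1}\}$,*

$$\liminf_{n\to\infty}\ \inf_{\check\Theta}\ \sup_{\mathcal P_n}\ \mathbb P\big(\|\check\Theta-\Theta\|\ge cR_n\big)\ge\tfrac13 .$$

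*The same statement holds for the event $\|\check\Sigma-\Sigma\|_{\rm MAX}\ge c\rho$. The estimators may use $\beta$ and the whole path of $X$. The supremum may be restricted to synchronous sampling, constant volatility, and jointly Gaussian noise whose correlations between distinct variables are uniformly $o(n^{-1/2})$.*

Theorems 1–3 identify $\rho$ as the entrywise minimax rate and $R_n$ as the operator-norm minimax rate.

The exponent $9/10$ has a short explanation. Noise of unit variance can have correlation $s^{-1/2}$ with each of $s$ independent noises. This cancels $s$ covariances of size $\omega$ at all but the lowest $H\approx(n\omega\sqrt s)^{1/2}$ frequencies. Those frequencies cannot locate the links when $H\omega^2$ is a small multiple of $\log d$. Solving gives $\omega\approx\rho s^{-1/10}$ and an operator-norm error $s\omega$.

### 4.3 Polynomial-time estimators

The *planted clique hypothesis* states the following. For any $\gamma<1/2$ and any clique sizes at most $M^\gamma$, no randomized polynomial-time test distinguishes, with vanishing error probabilities, the random graph $G(M,1/2)$ from the same graph with a uniformly placed clique. We count real arithmetic, elementary functions, and Gaussian sampling as unit operations.

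**Theorem 4.** *Let $d=n$ and $m_d=n^a$, where $a\ge0$ and $0<a+q/5<1/15$. Under the planted clique hypothesis, no randomized polynomial-time estimator of $\Gamma$, $\Gamma^{-1}$ or $\Sigma^{-1}$ has operator-norm error*

$$o_p\big(m_d\,n^{-(1-q)/5}/\log n\big)$$

*uniformly over $\mathcal P_n$.*

In this range $s$ grows polynomially in $n$. The rate in Theorem 1 is therefore polynomially slower than the minimax rate, yet optimal up to logarithms among polynomial-time estimators.

## 5 Practical considerations

The lower bounds depend on allowing cross-correlation at leads and lags, and they do not apply to i.i.d. noise vectors. The least favorable noise is white for each asset, but we do not require it to be jointly stationary.

In other respects our assumptions are stronger than those of Lu and Xiu (2016). In particular, we bound $\|g_t\|$. As they point out, their factor $m_d^3$ for the precision matrix comes from allowing diverging eigenvalues, so we do not count its absence as an improvement.

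The estimator of Section 3.2 uses $(r,q,K,m_d)$ and exponentially many test matrices. Its purpose is to show that Theorem 3 is sharp. We make no computational claim outside the range of Theorem 4.

## References

Barndorff-Nielsen, O. E., P. R. Hansen, A. Lunde, and N. Shephard (2011): "Multivariate realised kernels," *J. Econometrics*, 162.

Berthet, Q., and P. Rigollet (2013): "Complexity theoretic lower bounds for sparse principal component detection," *COLT*.

Bollerslev, T., N. Meddahi, and S. Nyawa (2019): "High-dimensional multivariate realized volatility estimation," *J. Econometrics*, 212.

Brennan, M., and G. Bresler (2019): "Optimal average-case reductions to sparse PCA," arXiv:1902.07380.

——— (2020): "Reducibility and statistical-computational gaps from secret leakage," *COLT*.

Bubeck, S., J. Ding, R. Eldan, and M. Rácz (2016): "Testing for high-dimensional geometry in random graphs," *Random Structures Algorithms*, 49.

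Cai, T. T., and Y. Wu (2020): "Statistical and computational limits for sparse matrix detection," *Ann. Statist.*, 48.

Cai, T. T., and H. H. Zhou (2012): "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, 40.

Christensen, K., S. Kinnebrock, and M. Podolskij (2010): "Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data," *J. Econometrics*, 159.

Dai, C., K. Lu, and D. Xiu (2019): "Knowing factors or factor loadings, or neither?" *J. Econometrics*, 208.

Fan, J., and D. Kim (2018): "Robust high-dimensional volatility matrix estimation for high-frequency factor model," *J. Amer. Statist. Assoc.*, 113.

Fan, J., Y. Liao, and M. Mincheva (2013): "Large covariance estimation by thresholding principal orthogonal complements," *J. R. Stat. Soc. B*, 75.

Hayes, T. P. (2006): "A simple condition implying rapid mixing of single-site dynamics on spin systems," *FOCS*.

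Jiang, T., and D. Li (2015): "Approximation of rectangular beta-Laguerre ensembles and large deviations," *J. Theoret. Probab.*, 28.

Krivine, J.-L. (1979): "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, 31.

Lu, K., and D. Xiu (2016): "Estimating a large dimensional factor model with noisy and asynchronous high frequency data," working paper.

Ma, Z., and Y. Wu (2015): "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 43.

Ross, S. A. (1976): "The arbitrage theory of capital asset pricing," *J. Econom. Theory*, 13.

Shin, M., D. Kim, and J. Fan (2023): "Adaptive robust large volatility matrix estimation based on high-frequency financial data," *J. Econometrics*, 237.

Srebro, N., and A. Shraibman (2005): "Rank, trace-norm and max-norm," *COLT*.

Tao, M., Y. Wang, and H. H. Zhou (2013): "Optimal sparse volatility matrix estimation for high-dimensional Itô processes with measurement errors," *Ann. Statist.*, 41.

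Zhang, L. (2006): "Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach," *Bernoulli*, 12.

## Appendix A Proof of Theorem 1

Throughout the appendices $n$ is large. Let $P$ project onto the columns of $\beta$, and let $Q=I-P$. Assumption 1 gives $\|P\|_{\rm MAX}\le C/d$. Hence $Q$ has bounded absolute row sums, and

$$\|Q\Gamma Q-\Gamma\|_{\rm MAX}\le Cd^{-1/2}\le C\omega. \tag{A.1}$$

By (2),

$$
v_{k_*}\asymp b_{k_*}\asymp\rho,\qquad v_{k_j}\asymp2^j\omega,\qquad b_{k_j}\asymp16^{-j}\omega\sqrt s,\qquad 2^J\asymp s^{1/8}. \tag{A.2}
$$

Thus, uniformly over $k\in\{k_*,k_0,\dots,k_J\}$, we have $b_k\to0$ and $sv_k^2\to0$. With $N=n/k$, the latter reads $s\log d=o(N)$.

**Lemma 1.** *Fix one of these windows and an integer $L\ge\log d$. With probability $1-O(d^{-2})$, we have $\|\widetilde\Sigma_k-\Sigma\|_{\rm MAX}\le C(v_k+b_k)$ and*

$$Q\widetilde\Sigma_kQ=Q\Gamma Q+W_k+B_k+F_k,$$

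*where the three matrices do not depend on $L$, $B_k\succeq0$, and*

$$
\max_i(B_k)_{ii}\le Cb_k,\qquad \|F_k\|_{\rm MAX}\le C\big(v_k^2+v_k\sqrt{b_k}\big),
$$

$$
\|W_k\|_{\rm MAX}\le Cv_k,\qquad \|W_k\|_{(s,L)}\le Cv_k\sqrt{L/(s\log d)} .
$$

*Proof.* Write $Y^\star_j=Y_{\tau_j}+\delta_j+\varepsilon_j$, where $\delta_{i,j}=Y_{i,t^i_j}-Y_{i,\tau_j}$. Put $\psi_h(t)=w_{j-h}$ for $t\in(\tau_{j-1},\tau_j]$, and define

$$\phi(t,u)=\sum_{h=0}^{n-k}\psi_h(t)\psi_h(u),\qquad U_t=\int_0^t\phi(t,u)\,dY_u .$$

The kernel $\phi$ takes values in $[0,1]$. It vanishes when the refresh indices of $t$ and $u$ differ by $k$ or more, and $\phi(t,t)=1$ outside a set of length $C/N$. Itô's formula gives

$$
\big\|[Y,Y]_k-\Sigma-W\big\|_{\rm MAX}\le C/N,\qquad W=\int_0^1U_t\,dY_t^\intercal+\int_0^1dY_t\,U_t^\intercal . \tag{A.3}
$$

*Step 1: sums of squares.* We have $|w_a|\le Ck^{-1/2}$ and $|w_{a+1}-w_a|\le Ck^{-3/2}$. Summation by parts shows that $\bar\varepsilon_{i,h}$ and $\bar\delta_{i,h}$ are sub-Gaussian with squared scales $C/k^2$ and $C/(nk^2)$, respectively.

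The variables $U_{i,t}$ have squared scale $C/N$. So does $x^\intercal QU_t$ for a unit vector $x$ with at most $s$ nonzero entries. Indeed, $QY=QZ$ has spot covariance of norm at most $K$, and the drift contributes at most $C\sqrt s/N\le CN^{-1/2}$.

Consider one of these families, indexed by $h$ or $t$, with squared scale $\sigma^2$. Cut the refresh indices into $M=\lceil(n+1)/k\rceil$ consecutive blocks of length at most $k$, all but the last of length $k$. Each variable involves at most $k$ consecutive indices. Assign it to the block $a$ containing the last one. Its sub-Gaussian bound holds conditionally on the past at the end of block $a-2$. Here the past is that of the prices, or of the $i$th noise sequence, as appropriate.

Let $\xi_a$ be $N/(C\sigma^2)$ times the contribution of block $a$ to the mean square, taken with $n^{-1}\sum_h$ or $\int_0^1dt$. Each block has mass at most $K/N$. For $C$ large, Jensen's inequality therefore bounds the conditional mean of $e^{\xi_a}$ by 2. Iterating over odd and even blocks separately gives $\mathbb P(\sum_a\xi_a>4M)\le2e^{-M}$.

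Take a union bound over $i$ and over $1/4$-nets of the $s$-sparse unit spheres, which have at most $(9d)^s$ points in total. Since $s\log d=o(N)$, with probability $1-O(d^{-2})$,

$$
[\varepsilon_i,\varepsilon_i]_k\le Cb_k,\qquad[\delta_i,\delta_i]_k\le \frac C{k^2},\qquad\int_0^1U_{i,t}^2\,dt\le \frac CN,\qquad\int_0^1(x^\intercal QU_t)^2dt\le\frac{C\|x\|^2}N \tag{A.4}
$$

for all $i$ and all $s$-sparse $x$.

*Step 2: entrywise bounds.* Let $\chi$ be a predictable vector process supported on $S$. Let $V$ have bounded drift entries and a spot covariance whose restriction to $S$ has bounded norm. Cauchy–Schwarz for the drift and the exponential martingale inequality give

$$
\mathbb P\Big(\Big|\int_0^1\chi^\intercal dV\Big|>C\sigma\big(\sqrt{|S|}+\sqrt y\big),\ \int_0^1\|\chi\|^2dt\le\sigma^2\Big)\le2e^{-y}. \tag{A.5}
$$

Taking $|S|=1$ and $y=4\log d$ yields $\|W\|_{\rm MAX}\le Cv_k$.

Next, $[\varepsilon_i,Y_l]_k=\int\chi\,dY_l$ with $\chi=\sum_h\bar\varepsilon_{i,h}\psi_h$. By Young's convolution inequality,

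$$\int_0^1\chi^2dt\le \frac Kn\Big(\sum_aw_a\Big)^2[\varepsilon_i,\varepsilon_i]_k\le \frac{Cb_k}N .$$

Conditioning on the noise and applying (A.5) gives $\|[\varepsilon,Y]_k\|_{\rm MAX}\le Cv_k\sqrt{b_k}$. By Cauchy–Schwarz, every term of $\widetilde\Sigma_k$ that involves $\delta$ has entries at most $C/k\le Cv_k\sqrt{b_k}$.

Set $W_k=QWQ$ and $B_k=Q[\varepsilon,\varepsilon]_kQ$. All claims except the last now follow from (A.3) and the bounded row sums of $Q$.

*Step 3: the test matrices.* For $T\in\mathcal T(S)$,

$$\langle T,W_k\rangle=\int_0^1\chi_t^\intercal\, d(QZ)_t,\qquad \chi_t=(T+T^\intercal)QU_t .$$

The rows of $T$ and $T^\intercal$ are $s$-sparse, so (A.4) gives $\int\|\chi\|^2dt\le C/(s|S|N)$. Apply (A.5) with $y=5|S|L$ to obtain $|\langle T,W_k\rangle|\le C\sqrt{L/(sN)}$.

There are at most $(d\,4^L)^m$ chosen test matrices with $|S|=m$. The total failure probability is at most $2\sum_{m\ge1}(d\,4^Le^{-5L})^m=O(d^{-2})$. ∎

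**Lemma 2.** *On the events of Lemma 1 for $k_*$ and $k$,*

$$\|\widehat Q\widetilde\Sigma_k\widehat Q-Q\widetilde\Sigma_kQ\|_{\rm MAX}\le C\rho(\rho+v_k+b_k).$$

*Moreover, if $\Gamma'$ is symmetric with eigenvalues in $[1/(2K),2K]$, then*

$$\|(\widehat\Lambda+\Gamma')^{-1}-\Sigma^{-1}\|\le C(\|\Gamma'-\Gamma\|+\rho).$$

*Proof.* Write $\widetilde\Sigma_{k_*}=\Lambda+\Xi$ with $\Lambda=\beta{\rm E}\beta^\intercal$. The rows of $\Xi$ have Euclidean norm at most $K+C\rho\sqrt d\le C\rho\sqrt d$, so $\|\Xi\|\le C\rho d$. The nonzero eigenvalues of $\Lambda$ are at least $d/K^2$. The inequalities of Weyl and Davis–Kahan give $\|\widehat\Lambda^+\|\le C/d$ for the pseudoinverse, and $\|\Pi\|\le C\rho$ for $\Pi=\widehat P-P$.

The identity $\Pi=Q\Xi\widehat\Lambda^++P\Pi$ shows that each row of $\Pi$ has Euclidean norm at most $C\rho/\sqrt d$, and hence $\ell_1$ norm at most $C\rho$. The first claim follows by expanding $\widehat Q=Q-\Pi$ and using

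$$\widetilde\Sigma_kQ=\Gamma Q+(\widetilde\Sigma_k-\Sigma)Q,\qquad\|\widetilde\Sigma_k\|_{\rm MAX}\le C .$$

For the second claim, let $\Sigma'=\widehat\Lambda+\Gamma'$. Both $\Lambda\Sigma^{-1}=I-\Gamma\Sigma^{-1}$ and $\Sigma'^{-1}\widehat\Lambda=I-\Sigma'^{-1}\Gamma'$ have bounded norm. Hence $\|P\Sigma^{-1}\|+\|\Sigma'^{-1}\widehat P\|\le C/d$. Combine this with $\|\Pi\|\le C\rho$ and

$$
\Sigma'^{-1}-\Sigma^{-1}=\Sigma'^{-1}(\Gamma-\Gamma')\Sigma^{-1}+(\Sigma'^{-1}P)(\Lambda\Sigma^{-1})-(\Sigma'^{-1}\widehat\Lambda)(\widehat P\Sigma^{-1}).\qquad∎
$$

*Proof of Theorem 1.* The lemmas and (A.1) give $\|\widehat Q\widetilde\Sigma_{k_*}\widehat Q-\Gamma\|_{\rm MAX}\le C\rho$. For $C_0$ large, the error in entry $(i,l)$ after thresholding is at most

$$C\min(\rho,|\Gamma_{il}|)\le C\rho^{1-q}|\Gamma_{il}|^q .$$

Summing over a row bounds the operator norm. Since $\widetilde\Sigma_{k_*}=\widehat\Lambda+\widehat Q\widetilde\Sigma_{k_*}\widehat Q$, we also have $\|\widehat\Sigma_{\rm PCA}-\widetilde\Sigma_{k_*}\|_{\rm MAX}\le C_0\rho$, which gives the entrywise bound. The inverse bounds follow from the resolvent identity and Lemma 2. ∎

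## Appendix B Proof of Theorem 2

**Lemma 3.** *If $D\in b\,\mathcal C$, then $\|D\|_{(s)}\le\|D\|_{(s,L)}+Cb\sqrt{\log d/L}$.*

*Proof.* Write $D=b\,\mathbb E(xy^\intercal)$ for a random pair of sign vectors, and average $L$ independent copies. By Hoeffding's inequality and a union bound, some realization $D'=bA_1A_2^\intercal/L$ satisfies $\|D-D'\|_{\rm MAX}\le\eta:=Cb\sqrt{\log d/L}$.

Given $T\in\mathcal T(S)$, let $T'$ be the chosen maximizer for the rows of $A_1$ and $A_2$ indexed by $S$. By (4),

$$\langle T,D\rangle\le\langle T,D'\rangle+\eta\le\langle T',D'\rangle+\eta\le\langle T',D\rangle+2\eta .\qquad∎$$

**Lemma 4.** *If $\Delta$ is a difference of two members of $\mathcal G$, then $\|\Delta\|\le4s\omega+10s\|\Delta\|_{(s)}$.*

*Proof.* By (2), $\sum_{l\ne i}|\Delta_{il}|^q\le4s\omega^q$. The off-diagonal entries of modulus at most $\omega$ therefore form a symmetric matrix with absolute row sums, and hence norm, at most $4s\omega$.

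The remaining matrix $\Delta'$ has at most $5s$ nonzero entries in each row and column. By König's edge-coloring theorem for bipartite graphs, its support splits into five sets, each with at most $s$ entries per row and column. Testing $\Delta$ against each normalized piece gives

$$\|\Delta'_{SS}\|_{\rm F}^2\le5s|S|\,\|\Delta\|_{(s)}^2\qquad\text{for every }S .$$

Every $S$ thus contains an index $i$ with $\sum_{l\in S}\Delta_{il}'^{\,2}\le5s\|\Delta\|_{(s)}^2$. Removing such indices one at a time orders the assets. In that order, write $\Delta'=A+A^\intercal$ with $A$ upper triangular.

Each row of $A$ has squared norm at most $5s\|\Delta\|_{(s)}^2$, and each column has at most $5s$ nonzero entries. Cauchy–Schwarz gives

$$\|Ax\|^2\le5s\|\Delta\|_{(s)}^2\sum_i\sum_{l:A_{il}\ne0}x_l^2\le25s^2\|\Delta\|_{(s)}^2\|x\|^2 .\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 1 to every window, using the value $L_j$ at both $k_j$ and $k_{j+1}$ for $j<J$. This is allowed because $16^j\le\sqrt s$ for $j<J$, so that $L_j\ge\log d$. Since $J\le C\log d$, the total failure probability is $O(1/d)$.

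Lemmas 1 and 2 give

$$\widetilde\Gamma_j=Q\Gamma Q+W_{k_j}+B_{k_j}+F'_j ,$$

where, by (A.2) and $\omega\le1/s$,

$$
\|F'_j\|_{\rm MAX}\le C\big\{v_{k_j}^2+v_{k_j}b_{k_j}^{1/2}+\rho(\rho+v_{k_j}+b_{k_j})\big\}\le C\big(s^{3/5}\omega^2+s^{1/4}\omega^{3/2}\big)\le C4^{-J}\omega .
$$

Let $D_j=B_{k_j}-B_{k_{j+1}}$. By (3), $D_j\in C_0b_{k_j}\mathcal C$ for $C_0$ large. Moreover, Lemma 1 and (4) give

$$
\|\widetilde\Gamma_j-\widetilde\Gamma_{j+1}-D_j\|_{(s,L_j)}\le C\,2^j\omega\,4^{-j}+C4^{-J}\omega\le C2^{-j}\omega .
$$

The definition of $\widehat D_j$ then yields $\|\widehat D_j-D_j\|_{(s,L_j)}\le C2^{-j}\omega$. Since $\widehat D_j-D_j\in2C_0b_{k_j}\mathcal C$, Lemma 3 gives

$$
\|\widehat D_j-D_j\|_{(s)}\le C2^{-j}\omega+C\,16^{-j}\omega\sqrt s\cdot\frac{4^j}{\sqrt s}\le C2^{-j}\omega .
$$

The biases telescope:

$$
\widetilde\Gamma_0-\sum_{j<J}\widehat D_j-\Gamma=(Q\Gamma Q-\Gamma)+W_{k_0}+F'_0+B_{k_J}+\sum_{j<J}(D_j-\widehat D_j).
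$$

Each of the first four terms has entries at most $C\omega$, and the bounds on the last terms are summable. The left side therefore has $\|\cdot\|_{(s)}$ norm at most $C\omega$.

Because $\Gamma\in\mathcal G$, it follows that $\|\widehat\Gamma-\Gamma\|_{(s)}\le C\omega$. Lemma 4 gives $\|\widehat\Gamma-\Gamma\|\le Cs\omega$. The inverse bounds follow from $\widehat\Gamma\in\mathcal G$, Lemma 2, and $\rho\le R_n$. ∎

## Appendix C Proof of Theorem 3

### C.1 A Gaussian submodel

Take $t^i_j=j/n$, zero drifts, $e_t=I_r$, and constant $g_t=\Gamma$. The first $\lfloor d/2\rfloor$ assets have zero loadings. Divide the others evenly among the factors, each with loading one on its own factor and zero on the rest. Then $d^{-1}\beta^\intercal\beta\succeq I/(3r)$.

We vary the model only on an *active block* within the first half. All other assets have independent standard Brownian idiosyncratic parts and independent $N(0,1)$ noise. The noise at time zero is also independent $N(0,1)$. These variables, together with $X$ and $\beta$, are ancillary. On the active block, $\Sigma=\Gamma$ and $\Sigma^{-1}=\Gamma^{-1}$. From now on, all asset-indexed matrices refer to that block.

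The matrix $(\min(j,j')/n)_{1\le j,j'\le n}$ has eigenvalues and orthonormal eigenvectors

$$
\kappa_h=\frac1{4n\sin^2\frac{(2h-1)\pi}{4n+2}}\le\frac{3n}{h^2},\qquad u_h(j)=\frac2{\sqrt{2n+1}}\sin\frac{(2h-1)j\pi}{2n+1},\qquad 1\le h\le n .
$$

Given any correlation matrices $\Psi_1,\dots,\Psi_n$, take independent $\zeta_h\sim N(0,\Psi_h)$ and set $\varepsilon_{i,j}=\sum_hu_h(j)\zeta_{h,i}$. For each $i$ this is an orthogonal transform of a standard normal vector, so Assumption 4 holds. The data are equivalent to independent vectors

$$y_h\sim N(0,\kappa_h\Gamma+\Psi_h),\qquad 1\le h\le n. \tag{C.1}$$

### C.2 The least favorable family

Let $p=\lfloor d/(6s)\rfloor\ge d/(7s)$. The active block has $s$ *row groups* of $p$ assets and $s$ *column groups* of $2p$ assets. For each row group and each column group, independently draw a uniform injection of the former into the latter.

Let $\lambda_i\in\{0,1\}^{2sp}$ indicate the $s$ images of row asset $i$. Draw independent fair bits $\theta_i$, and let $A$ have rows $\theta_i\lambda_i^\intercal$. All row and column sums of $A$ are at most $s$. With $\alpha=\omega/32$, set

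$$\Gamma=\begin{pmatrix}I&\alpha A\\ \alpha A^\intercal&I\end{pmatrix}.$$

Then $\|\Gamma-I\|\le\alpha s\to0$ and $s\alpha^q\le m_d$, so Assumptions 1 and 2 hold.

Let $H=\lceil\omega^{-2}\log d\rceil$. By (2), $H^2\ge n\omega\sqrt s$ and $H=o(\sqrt n)$. Put $a_h=0$ for $h\le H$, and

$$a_h=\alpha\kappa_h\le s^{-1/2}(H/h)^2\qquad\text{for }h>H .$$

Let $O$ be $AA^\intercal$ with its diagonal set to zero, and define

$$\Psi_h=\begin{pmatrix}I+a_h^2O&-a_hA\\-a_hA^\intercal&I\end{pmatrix}.$$

This is a correlation matrix, since its Schur complement is $I-a_h^2\,{\rm diag}(AA^\intercal)\succeq0$. Any two distinct noise variables have correlation of modulus at most

$$\frac2n\sum_{h>H}\max(a_h,sa_h^2)\le\frac{2H}n=o(n^{-1/2}).$$

The covariance of $y_h/\sqrt{1+\kappa_h}$ is

$$
\Omega_h=\begin{pmatrix}I&\gamma_hA\\ \gamma_hA^\intercal&I\end{pmatrix}\quad(h\le H),\qquad \Omega_h=\begin{pmatrix}I+\gamma_hO&0\\0&I\end{pmatrix}\quad(h>H).
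$$

Here $\gamma_h=\alpha\kappa_h/(1+\kappa_h)\le\alpha$ for $h\le H$, and $\gamma_h=a_h^2/(1+\kappa_h)\le\alpha s^{-1/2}(H/h)^2$ for $h>H$. Since $\|A\|\le s$ and $O\succeq-sI$, we have $\Omega_h\succeq I/2$ in both cases.

### C.3 One bit cannot be recovered

**Lemma 5.** *Fix a row asset $i$ and condition on $(\theta_l,\lambda_l)_{l\ne i}$. The total variation distance between the laws of the data given $\theta_i=0$ and given $\theta_i=1$ tends to zero, uniformly in $i$ and in the conditioning values.*

*Proof.* Conditionally, $\lambda=\lambda_i$ picks one of $p+1$ available positions in each column group, uniformly and independently across groups. Let $x$ have entries in $[0,x_0]$, where $x_0\ge1$, and let $t\ge0$. Convexity gives $e^{tx_l}\le1+e^{tx_0}x_l$, so

$$\mathbb E\exp(t\,x^\intercal\lambda)\le\exp\big(e^{tx_0}\|x\|_1/p\big). \tag{C.2}$$

Let $A_-$ be $A$ without row $i$, and let $G=I+A_-^\intercal A_-/s$. The entries of $G$ lie in $[0,2]$ and its row sums are at most $2s$. Apply (C.2) to each row of $G$ with $t=\frac18\log d$. The right side is bounded because $d\ge s^4$. Markov's inequality and a union bound show that

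$$\mathcal E=\{\lambda:\|G\lambda\|_\infty\le16\}$$

has probability $1-O(1/d)$. We may therefore condition $\lambda$ on $\mathcal E$ at a total variation cost of $O(1/d)$.

When $\theta_i=0$, coordinate $i$ is independent of the other coordinates, whose covariance we call $\Omega_h^-$. When $\theta_i=1$, only its covariance with those coordinates changes. After padding with zeros, that covariance is

$$c_h=\gamma_h\lambda\quad(h\le H),\qquad c_h=\gamma_hA_-\lambda\quad(h>H).$$

These vectors are nonnegative and satisfy $\|c_h\|\le\alpha s=o(1)$. If $c_h'$ is defined from a second vector $\lambda'$, then

$$\sum_hc_h^\intercal c_h'\le\alpha^2H\,\lambda^\intercal G\lambda'. \tag{C.3}$$

Let $\lambda$ and $\lambda'$ be independent, each conditioned on $\mathcal E$. Gaussian integration gives the chi-square divergence of the mixture from the law under $\theta_i=0$:

$$1+\chi^2=\mathbb E\prod_h\big(1-c_h^\intercal(\Omega_h^-)^{-1}c_h'\big)^{-1}.$$

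Expand each factor in a geometric series. The term with exponents $(j_h)$ has expectation

$$
\mu^\intercal\Big[\bigotimes_h\big((\Omega_h^-)^{-1}\big)^{\otimes j_h}\Big]\mu,\qquad\text{where }\ \mu=\mathbb E\bigotimes_hc_h^{\otimes j_h}.
$$

Since $0\preceq(\Omega_h^-)^{-1}\preceq2I$, replacing every $(\Omega_h^-)^{-1}$ by $2I$ can only increase this term. Using $(1-2x)^{-1}\le e^{4x}$ on $[0,1/4]$ and (C.3), we obtain

$$1+\chi^2\le\mathbb E\exp\big(4\alpha^2H\,\lambda^\intercal G\lambda'\big),\qquad 4\alpha^2H\le\tfrac1{128}\log d .$$

For $\lambda'\in\mathcal E$, the vector $x=G\lambda'$ has entries at most 16 and $\|x\|_1\le2s^2$. By (C.2),

$$1+\chi^2\le\mathbb P(\mathcal E)^{-1}\exp\big(14\,d^{1/8}s^3/d\big)\le\mathbb P(\mathcal E)^{-1}\exp\big(14\,d^{-1/8}\big)\to1 .\qquad∎$$

*Proof of Theorem 3.* Let $z$ be the indicator vector of the column assets. Then $\|z\|^2=2sp$, and $(\Gamma z)_i=\alpha s\theta_i$ for each row asset $i$.

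Given an estimator $\check\Gamma$, set $\check\theta_i=\mathbf 1\{(\check\Gamma z)_i>\alpha s/2\}$. Let $f$ be the fraction of the $sp$ bits that are misclassified. Lemma 5 gives $\mathbb Ef\ge1/2-o(1)$, so $\mathbb P(f\ge1/4)\ge1/3-o(1)$. On that event,

$$2sp\,\|\check\Gamma-\Gamma\|^2\ge\|(\check\Gamma-\Gamma)z\|^2\ge\frac{sp}4\cdot\frac{\alpha^2s^2}4 .$$

Thus $\|\check\Gamma-\Gamma\|\ge cR_n$ with probability at least $1/3-o(1)$ under the prior, and hence under some model in the family.

Given an estimator $\check\Theta$ of $\Gamma^{-1}$, let $\check\Gamma$ be the member of the family whose inverse is nearest to $\check\Theta$. All members have norm at most 2, so $\|\check\Gamma-\Gamma\|\le8\|\check\Theta-\Gamma^{-1}\|$. This proves the bound for $\Gamma^{-1}$. Restricting to the active block proves it for $\Sigma^{-1}$.

For the entrywise bound, repeat the construction with $(s,\omega)$ replaced by $(1,\rho)$. The relations $s\alpha^q\le m_d$ and $n\omega^5\sqrt s=\log^2d$ remain valid. An entrywise error below $\alpha/2$ determines every bit, and by Lemma 5 this has probability at most $1/2+o(1)$. ∎

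## Appendix D Proof of Theorem 4

Put $\bar a=a+q/5$ and fix $\nu\in(2\bar a,2/15)$. Given a graph on $M$ vertices, set

$$n=\lceil M^{1/\nu}\rceil,\qquad N=\lceil n^{2/5}\rceil,\qquad \ell=\lfloor n^{\bar a}\rfloor,\qquad \mu=1/\log n,\qquad \alpha=\mu/\sqrt N .$$

Then $M^3/N\to0$, and $\ell\le M^\gamma$ for some $\gamma<1/2$.

Let $A=0$ under the null. Under the alternative, let $A$ be the adjacency matrix of the planted $\ell$-clique, and condition on its location. Put $\Gamma=I-\alpha A$. We construct data for this $\Gamma$ without knowing $A$.

*Step 1: from the graph to a Gaussian matrix.* Let $\varphi$ be the standard normal density, and define

$$f(x)=e^{-\mu x-\mu^2/2}-1,\qquad f_0=f\,\mathbf 1_{\{|f|\le1/2\}}-\int f\,\mathbf 1_{\{|f|\le1/2\}}\,\varphi .$$

Since $|f_0|\le1$ and $\int f_0\varphi=0$, both $(1+f_0)\varphi$ and $(1-f_0)\varphi$ are densities. They can be sampled by rejection. Independently replace each edge by a draw from the first and each non-edge by a draw from the second.

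A fair edge indicator becomes exactly $N(0,1)$. A clique edge becomes $N(-\mu,1)$ up to total variation $Ce^{-c\log^2n}$. Fill the diagonal with independent $N(0,2)$ variables. Up to total variation $o(1)$, the result is $\mathbb G-\mu A$, where $\mathbb G$ is a GOE matrix with off-diagonal variance one. Dividing by $\sqrt N$ and adding $I$ gives

$$V=\Gamma+N^{-1/2}\mathbb G .$$

*Step 2: from the matrix to a sample.* In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$, both $\mathbb G$ and $\Gamma^{1/2}\mathbb G\Gamma^{1/2}$ have independent upper-triangular entries. Their variance ratios are $\gamma_i\gamma_l=1+o(1)$. Their Kullback–Leibler divergence is therefore at most

$$C\sum_{i,l}(\gamma_i\gamma_l-1)^2\le CM\|\Gamma-I\|_{\rm F}^2\le CM^3/N\to0 .$$

Bubeck, Ding, Eldan, and Rácz (2016) and Jiang and Li (2015) prove the following. If $M^3/N\to0$, the total variation distance between $NI+\sqrt N\,\mathbb G$ and the $M\times M$ Wishart matrix with $N$ degrees of freedom and identity covariance tends to zero.

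Conjugating by $\Gamma^{1/2}$ shows that $NV$ is within $o(1)$ of the Wishart law with covariance $\Gamma$. If $V$ is not positive definite, stop with an arbitrary answer. Otherwise draw a uniform $M\times N$ matrix $O$ with orthonormal rows. By rotational invariance, the columns $x_1,\dots,x_N$ of $(NV)^{1/2}O$ are within total variation $o(1)$ of an i.i.d. $N(0,\Gamma)$ sample.

*Step 3: from the sample to prices.* With independent $z_h\sim N(0,I_M)$, put

$$y_h=\sqrt{\kappa_h}\,x_h+z_h\quad(h\le N),\qquad y_h=\sqrt{1+\kappa_h}\,z_h\quad(N<h\le n).$$

Up to total variation $o(1)$, this is (C.1) with $\Psi_h=I$ for $h\le N$ and $\Psi_h=I+\alpha\kappa_hA$ for $h>N$. These are correlation matrices, because $A\succeq-I$ has zero diagonal and $\alpha\kappa_h\le3\mu nN^{-5/2}\le1$ for $h>N$.

Also $\ell\alpha^q\le n^a=m_d$ and $\|\Gamma-I\|\to0$, so the model belongs to $\mathcal P_n$. Invert the sine transform and add the ancillary assets of Section C.1. The whole construction takes time polynomial in $M$.

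Under the null, $\Gamma$, $\Gamma^{-1}$ and $\Sigma^{-1}$ all equal $I$ on the active block. Under the alternative, each is at distance at least

$$\tfrac12(\ell-1)\alpha\asymp m_d\,n^{-(1-q)/5}/\log n$$

from $I$. Given an estimator with the accuracy in the theorem, reject the null when its active block is farther than $(\ell-1)\alpha/4$ from $I$. This polynomial-time test has vanishing error probabilities, which contradicts the planted clique hypothesis. ∎
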